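\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Var}{Var}

\title{Cleaning Contaminated Reference Data\\ without Finding the Outliers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conformal outlier detection compares test points with a reference set of inliers. If that set is contaminated, one can annotate its most suspicious points and delete the confirmed outliers. This removes at most one outlier per annotation, and it serves one detector chosen in advance. This paper asks how many annotations make a contaminated set behave like a clean one for a whole family of detectors at once. For every reference set, family and placement of the outliers, we characterize the locally minimax cost by an explicit optimization problem. The characterization holds up to constant factors in accuracy and a logarithmic factor in cost, down to the scale of a clean sample's own error. One algorithm attains it without prior knowledge of the outliers. We then solve the worst case with a closed-form method: at contamination rate $r$, one annotation is worth $(1-r)/r$ clean observations to leading order, and this constant is optimal. Consequently, for $n$ points containing $n_1$ outliers and detectors of VC dimension $d$, about $n_1+\sqrt{nd/\alpha}$ annotations are necessary and sufficient to match clean calibration at levels $\alpha$ and above. Choosing the annotations in advance can require about $\min\{n,n_1/\alpha\}$.
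\end{abstract}

\section{Introduction}

\subsection{Background and Motivation}

Conformal inference turns an outlier score into a p-value by ranking a test point among reference inliers \cite{vovk,bates}. Real reference sets, such as an archive of past transactions, usually contain some undetected outliers. Bashari, Sesia and Romano \cite{bsr} showed that these tend to make conformal p-values conservative, which costs power. Their \texttt{Label-Trim} method annotates the $m$ points with the largest scores and deletes the outliers among them.

Two limitations remain. First, \texttt{Label-Trim} deletes at most $m$ outliers, so a fixed budget has a vanishing effect as the archive grows. Its authors ask whether active learning could remove more outliers at the same budget. Second, the cleaning is tied to one score, itself fitted to contaminated data. An analyst who compares many detectors, or refits one after seeing the annotations, needs a reference set that is clean for all of them.

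Finding every outlier may require inspecting the whole archive. Calibration needs less, because it only uses the number of inliers that each detector flags. We study the cost of getting all these numbers right.

\subsection{Outline and Contributions}

Our first question concerns an individual data set.

\medskip\noindent\textbf{Q1:} \emph{Given a contaminated reference set and a family of detectors, how many annotations are needed to calibrate all of them as if the set were clean?}\medskip

Section~\ref{sec:cost} defines a number $\Lambda(y)$, depending on the true labels $y$. It measures the cost of \emph{verifying} a set of outlier probabilities that is already approximately correct. Theorem~\ref{thm:lower} shows that $\Lambda(y)$ annotations are necessary even for a procedure that is told approximate answers in advance. Our main result, Theorem~\ref{thm:main}, shows that a logarithmic factor more suffices for a procedure that is told nothing. No model for the outliers is assumed, and none of the detectors has to be accurate.

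The second question concerns what can be promised before seeing the data.

\medskip\noindent\textbf{Q2:} \emph{In the worst case, how many clean observations is one annotation worth?}\medskip

Theorem~\ref{thm:weight} gives a closed-form method whose error, for all detectors simultaneously, has the leading term of Bernstein's inequality for $m(1-r)/r$ clean observations. This constant cannot be improved, even for a single detector. Section~\ref{sec:conformal} derives p-values that remain valid when the score is trained on the annotations. It also proves worst-case lower bounds showing that the budget is nearly optimal and that adaptivity is necessary. All proofs are in Appendix~\ref{app}.

\subsection{Related Work}

The closest work is \cite{bsr}. Later, Wang \cite{wang} studied when trimming helps conformal prediction, and Bashari et al.\ \cite{gespi} combined a small trusted sample with a large untrusted one at a relaxed error level. Yu et al.\ \cite{yu} verify only enough candidates to recover one conformal threshold. Gligi\'c and Farahi \cite{gligic} use uniformly sampled audits to estimate a kernel discrepancy under contamination. Our target is the optimal adaptive cost of calibrating an arbitrary family.

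Active statistical inference \cite{zrnic,li} and active risk control \cite{xu} use a predictive model to choose which labels to collect, and their gains depend on that model's quality. Jain and Jamieson \cite{jain} give instance-dependent bounds for selecting one set under a false discovery constraint. For learning one classifier, Price and Zhou \cite{price} obtain a logarithmic competitive ratio. Hanneke \cite{hanneke} proved that, for every VC class, active learning reduces the leading term of the label complexity by a factor proportional to the best error rate. Theorem~\ref{thm:weight} is a counterpart of his result for estimating every member of a class, with a sharp constant.

Our techniques have several sources. The verification game goes back to Chernoff \cite{chernoff}; see also \cite{gk}. For a fixed design, the duality between two-point lower bounds and estimators of linear functionals is due to Donoho and Liu \cite{dl} and Juditsky and Nemirovski \cite{jn}. Jointly optimizing a design and estimators inside exponential weights is known as exploration by optimization \cite{ls,frss}, and $\Lambda$ is a relative of the decision--estimation coefficient \cite{fkqr,chen}. General upper bounds in that literature pay for the entropy of the model class or decision space, here the possible labelings or vectors of answers. We pay only for the logarithm of the number of detectors. Our second method uses augmented inverse probability weighting \cite{rrz}, the update of \cite{cms}, and ideas from defensive and multi-group forecasting \cite{vts,gupta}.

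\section{Setup and Preliminary Results}

\subsection{Inference with Known Labels}

The reference set consists of points $X_1,\dots,X_n$ with hidden labels $y\in\{0,1\}^n$, where $y_i=1$ marks an outlier. There are $n_1=rn$ outliers and $n_0=n-n_1$ inliers. Until Section~\ref{sec:conformal}, points and labels are arbitrary and fixed. Operations on vectors are coordinatewise, and we write
\[
\mu(u)=\frac1n\sum_{i=1}^n u_i,\qquad \nu(f)=\mu\big((1-y)f\big),\qquad \nu(A)=\nu(\one_A).
\]
The letters $c,C$ and the symbols $\lesssim,\gtrsim$ refer to positive universal constants.

The \texttt{Oracle} of \cite{bsr} knows $y$ and calibrates on the inliers alone. For a score $s$ and a test point $x$, its p-value is
\[
\frac{1+n\nu(A)}{1+n\nu([n])},\qquad A=\{i:s(X_i)\ge s(x)\}.
\]
Reproducing the \texttt{Oracle} for many scores therefore means estimating $\nu(A)$ for all $A$ in a family $\cA$ of subsets of $[n]$. We call these sets \emph{detectors} and assume $[n]\in\cA$. A library of $K$ black-box scores gives $|\cA|\le K(n+1)$. A class of VC dimension $d$ gives $|\cA|\le(n+1)^d+1$ by Sauer's lemma.

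\subsection{Inference with an Annotation Budget}

A procedure may annotate points sequentially, using randomness and previous answers. Annotating $i$ reveals $y_i$. Each detector has a tolerance $t_A>0$, and we set
\[
f_A=\one_A/t_A,\qquad \|u\|=\max_{A\in\cA}|\mu(f_Au)|.
\]
Estimates $\hat\nu(A)$ have \emph{accuracy} $\rho$ if $|\hat\nu(A)-\nu(A)|\le\rho t_A$ for every $A\in\cA$.

A \emph{soft labeling} is a vector $\eta\in[0,1]^n$. If $\|\eta-y\|\le\rho$, giving point $i$ the weight $1-\eta_i$ produces a reference set with accuracy $\rho$. Such an $\eta$ can be wrong about almost every individual outlier.

\subsection{Explaining the Cost of Cleaning}\label{sec:cost}

A \emph{design} is a vector $g\ge0$ with $\mu(g)=1$. Drawing from $g$ means choosing $i$ with probability $g_i/n$. We measure the information in one draw by
\[
\Delta_g(\eta,\eta')=\mu\big(g\,\Delta(\eta,\eta')\big),\qquad
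\Delta(a,b)=\frac{(a-b)^2}{a+b}+\frac{(a-b)^2}{2-a-b},
\]
where $0/0=0$. The function $\Delta$ is the triangular discrimination between two Bernoulli laws.

Suppose someone claims that the labels were drawn independently with probabilities $\eta$. To check the claim, we would choose a design that exposes every alternative with noticeably different counts. The best available information per draw is
\[
H(\eta,\rho)=\sup_g\ \inf\big\{\Delta_g(\eta,\eta'):\eta'\in[0,1]^n,\ \|\eta'-\eta\|\ge\rho\big\},
\]
with $\inf\emptyset=\infty$. The hardest approximately correct claim defines
\begin{equation}\label{eq:Lambda}
\Lambda_\rho(y)=\sup_{\eta\in[0,1]^n:\ \|\eta-y\|\le8\rho}\frac1{H(\eta,\rho)},\qquad \Lambda(y)=\Lambda_1(y).
\end{equation}

A procedure could hard-code one labeling, so a lower bound must concern a neighborhood of $y$.

\begin{theorem}\label{thm:lower}
Let $\ell=\log(16|\cA|)$. Assume that, for a sufficiently large universal constant $C_0$,
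\begin{equation}\label{eq:tol}
t_A\ge C_0\Big(\sqrt{\nu(A)\ell/n}+\ell/n\Big)\qquad\text{for all }A\in\cA.
\end{equation}
Suppose a procedure uses at most $m$ annotations and has accuracy $1/8$, with probability at least $7/8$, on every labeling $y'\in\{0,1\}^n$ with $\|y'-y\|\le9$. Then $m\ge\Lambda(y)$, even if the procedure is designed with knowledge of $y$.
\end{theorem}

Condition~\eqref{eq:tol} excludes only tolerances finer, in order of magnitude, than the usual simultaneous bound on the \texttt{Oracle}'s own sampling error.

\section{Methods}

\subsection{Key Idea: Spending Labels on the Widest Intervals}

The best design for verifying $\eta$ depends on $\eta$, which has $n$ free coordinates and cannot be learned from few labels. We instead maintain a confidence interval for each detector, and put larger weights on detectors whose intervals are wider. For fixed weights, the minimax theorem provides one design that is good \emph{on weighted average} against every labeling still considered possible. Reweighting turns this average guarantee into a guarantee for each detector, at a price of $\log|\cA|$.

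\subsection{A Natural but Insufficient Approach: Annotating in One Batch}

Call a procedure \emph{non-adaptive} if it selects all points before seeing any label. Random auditing is non-adaptive, and so is \texttt{Label-Trim} with a score fitted to unlabeled data. The outliers may lie in a small region that no such rule can anticipate. Theorem~\ref{thm:minimax} shows that, when $r$ and $\alpha$ are comparable, these procedures can need a constant fraction of all labels to match the \texttt{Oracle}.

\subsection{The \texttt{Label-Certify} Method}

The method maintains a polytope $\cC\subseteq[0,1]^n$ intended to contain $y$. Diameters refer to $\|\cdot\|$. Write $\E_{g,\eta}$ for expectation when $I$ is drawn from $g$ and $Y\mid I\sim\mathrm{Bernoulli}(\eta_I)$.

Given $\lambda>0$ and a probability vector $W$ on $\cA$, one round selects a design $g$ and functions $\xi_{A,\sigma}:[n]\times\{0,1\}\to[-1,1]$, for $A\in\cA$ and $\sigma\in\{-1,+1\}$. These determine offsets
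\begin{equation}\label{eq:offset}
a_{A,\sigma}=\max_{\eta\in\cC}\Big\{\sigma\lambda\mu(f_A\eta)-\E_{g,\eta}\big[2\xi_{A,\sigma}-\xi_{A,\sigma}^2\big]\Big\}.
\end{equation}
The offset makes $a_{A,\sigma}+2\xi_{A,\sigma}(I,y_I)$ an upward-biased estimate of $\sigma\lambda\mu(f_Ay)$. We choose $(g,\xi)$ to minimize the weighted gap between upper and lower estimates:
\begin{equation}\label{eq:program}
\min_{g,\xi}\ \max_{\eta\in\cC}\ \sum_{A,\sigma}W(A)\big(a_{A,\sigma}+2\E_{g,\eta}[\xi_{A,\sigma}]\big).
\end{equation}
In the variables $g$ and $g\xi$, this is a convex program of size polynomial in $n$ and $|\cA|$.

\begin{algo}[\texttt{Label-Certify}]\label{alg:certify}
Set $D=\log(3n|\cA|/\delta)$ and $\cC=[0,1]^n$. While $\diam\cC>4$, perform the following stage.
\begin{enumerate}[itemsep=2pt]
\item Let $\rho$ be the power of two with $4\rho<\diam\cC\le8\rho$, and set $h=1$.
\item Run a trial with $\lambda=h/\rho$ and $T=\lceil72D/h\rceil$. In round $k=1,\dots,T$, solve \eqref{eq:program} with
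\[
W(A)\propto\exp\Big(\frac1{64}\sum_{j<k}(G_{j,A,+}+G_{j,A,-})\Big).
\]
Draw $I$ from $g$, annotate it, and set $G_{k,A,\sigma}=a_{A,\sigma}+2\xi_{A,\sigma}(I,y_I)$.
\item Form the intervals
\[
J_A=\Big[-\frac{\sum_kG_{k,A,-}+4D}{\lambda T},\ \frac{\sum_kG_{k,A,+}+4D}{\lambda T}\Big].
\]
If any is longer than $4\rho$, halve $h$ and return to Step 2. Otherwise, add to $\cC$ the constraints $\mu(f_A\eta)\in J_A$ for all $A$.
\end{enumerate}
Output any $\hat y\in\cC$. If $\cC$ ever becomes empty, or a trial would bring the total number of draws above $n$, annotate all points and output $y$.
\end{algo}

\begin{theorem}\label{thm:main}
For every family $\cA$, all positive tolerances, every $y\in\{0,1\}^n$ and every $\delta\in(0,1)$, with probability at least $1-\delta$, Algorithm~\ref{alg:certify} outputs $\hat y\in[0,1]^n$ with $\|\hat y-y\|\le4$ and annotates at most
\[
C\,\Lambda(y)\log(3n|\cA|/\delta)
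\]
points.
\end{theorem}

Theorems~\ref{thm:lower} and~\ref{thm:main} answer Q1. Under \eqref{eq:tol}, and up to constant factors in accuracy, one method is within a logarithmic factor of the best procedure tailored to the neighborhood of each instance. For $K$ scores, that factor is $O(\log(Kn/\delta))$.

The output can also be turned into an ordinary trimmed data set. Under \eqref{eq:tol}, deleting each point independently with probability $\hat y_i$ changes the accuracy by at most $1/9$ with probability at least $7/8$; see Lemma~\ref{lem:round}. This event can be checked without labels.

The next result bounds $\Lambda$ when the goal is relative error $\varepsilon$ at levels $\alpha$ and above. Such tolerances can be set from $O(D/\alpha)$ uniformly drawn labels, by Bernstein's inequality.

\begin{proposition}\label{prop:eval}
Let $\alpha,\varepsilon\in(0,1]$ and suppose $\varepsilon/4\le t_A/\max\{\nu(A),\alpha\}\le\varepsilon$ for all $A$. Let $b=\min_{B\in\cA\cup\{\emptyset\}}\mu(|y-\one_B|)$, so that $b\le r$. Then
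\[
\Lambda(y)\ \lesssim\ \frac{b+r\min\{1,b/\alpha\}}{\alpha\varepsilon^2}+\frac1{\alpha\varepsilon}
\ \lesssim\ \frac r{\alpha\varepsilon^2}+\frac1{\alpha\varepsilon}.
\]
\end{proposition}

This bound does not grow with $n$, so the method can correct for far more outliers than it annotates. It also shows that one accurate detector reduces the cost of calibrating all the others, without our knowing which one it is. If some detector isolates the outliers, the $\varepsilon^{-2}$ term disappears.

\subsection{The \texttt{Label-Weight} Method}

For the worst case, a closed-form rule replaces the convex program and gives the exact constant. To see why, suppose labels are drawn with known probabilities $\eta$, where $\mu(\eta)=r$. Under the design $g=\eta/r$, the importance-weighted residual for $A$ has variance
\[
\mu\big(\one_A\eta(1-\eta)/g\big)\le r\,\mu\big(\one_A(1-\eta)\big).
\]
This is $r$ times the inlier mass of $A$. The following method attains the same variance without knowing $\eta$. It applies to any finite $\cF\subset[-1,1]^n$ containing the constant vector $1$, so it covers bounded training losses as well as detectors.

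\begin{algo}[\texttt{Label-Weight}]\label{alg:weight}
Fix $\tau\in(0,1/4]$ and a budget $m\ge1/\tau$. Set $D=\log(6|\cF|/\delta)$.
\begin{enumerate}[itemsep=2pt]
\item Annotate $m_0=\lceil\tau m\rceil$ independent uniform draws, with mean label $\hat r$. Set
\[
\bar r=\min\big\{1,(\sqrt{\hat r}+\sqrt{2D/m_0})^2\big\},\quad Z=(1+\tau)\bar r,\quad \kappa=\frac\tau{1+\tau},\quad W_1(f)=1.
\]
\item For $k=1,\dots,T=m-m_0$, set
\[
q_k=\sum_{f\in\cF}W_k(f)f^2,\qquad \eta_k=\frac{q_k}{q_k+z_k},\qquad g_k=\frac{\eta_k}Z+\kappa,
\]
where $z_k\ge0$ solves $\mu(\eta_k)=\bar r$. Draw $I_k$ from $g_k$ and annotate it. Evaluating all vectors at $I_k$, let
\[
U_k(f)=\frac{\kappa^2f^2y(1-\eta_k)^2}{g_k^2},\qquad V_k(f)=\frac{\kappa^2Zf^2(1-y)(1-\eta_k)}{g_k},
\]
and update $W_{k+1}(f)=W_k(f)\big(1+\tau U_k(f)-\tau V_k(f)\big)$.
\item Output
\[
\hat\nu(f)=\frac1T\sum_{k=1}^T\Big[\mu\big(f(1-\eta_k)\big)+\Big(\frac{f(\eta_k-y)}{g_k}\Big)_{I_k}\Big].
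\]
\end{enumerate}
\end{algo}

The output is linear in $f$. It is therefore a single reweighting of the reference set, with weights that may be negative.

\begin{theorem}\label{thm:weight}
For every $y\in\{0,1\}^n$, with probability at least $1-\delta$, simultaneously for all $f\in\cF$,
\begin{equation}\label{eq:bern}
|\hat\nu(f)-\nu(f)|\le(1+6\tau)\sqrt{\frac{2r\,\nu(f^2)D}m}+\frac{10D}{\tau^{3/2}m}.
\end{equation}
The constant $\sqrt2$ is optimal. If $c_1<\sqrt2$ and $c_2<\infty$, no procedure guarantees the bound $c_1\sqrt{r\nu(f^2)D/m}+c_2D/m$ for all inputs, even when $\cF=\{1,\one_A\}$.
\end{theorem}

Let $p=\nu(A)/(1-r)$ be the fraction of inliers flagged by $A$. On this scale, the leading term of \eqref{eq:bern} is
\[
(1+6\tau)\sqrt{2pD/N},\qquad N=m\,\frac{1-r}r.
\]
Up to the factor $1+6\tau$, this is the leading term of Bernstein's inequality for a small probability $p$ and $N$ clean observations. This answers Q2.

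\section{Consequences for Conformal Outlier Detection}\label{sec:conformal}

\subsection{Valid p-Values for Learned Scores}

Now let the $n_0$ inliers be i.i.d.\ from $P_0$. The outliers may be arbitrary and may depend on the inliers. Let $\mathcal S$ be a family of scores whose sets $\{s\ge u\}$ belong to a fixed, suitably measurable class $\cH$ of VC dimension $d\ge1$. The ideal p-value is $p_s(x)=P_0(\{s\ge s(x)\})$.

\begin{corollary}\label{cor:p}
Suppose $r\le1/2$ and $4\le m\le n$, and put $L=d\log(en)+\log(1/\delta)$. From $m$ annotations one can construct functions $\bar p_s$ such that, with probability at least $1-\delta$, for all $s\in\mathcal S$ and all $x$,
\[
p_s(x)\le\bar p_s(x)\le p_s(x)+C\sqrt{p_s(x)L\Big(\frac1n+\frac rm\Big)}+\frac{CL}m.
\]
Let $s$ be chosen in any way from the reference data and annotations. On the same event, and conditionally on these, $\bar p_s$ is a valid p-value for a new inlier. Moreover, the Benjamini--Hochberg procedure applied to independent test points controls the false discovery rate at its nominal level.
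\end{corollary}

The term containing $1/n$ is the error of simultaneous calibration on clean data. It dominates at all levels $p_s(x)\ge\alpha$ once
\begin{equation}\label{eq:budget}
m\ge n_1+\sqrt{nL/\alpha}.
\end{equation}
Thus, for large $n$ and fixed $r,\alpha,d$, about one annotation per outlier suffices, wherever the outliers are. \texttt{Label-Trim} needs that many to delete them all even with a perfect score.

\subsection{Worst-Case Optimality and the Need for Adaptivity}

For lower bounds we use the mixture model also considered in \cite{bsr}. The pairs $(X_i,y_i)$ are i.i.d., with $y_i\sim\mathrm{Bernoulli}(r)$ and $X_i\mid y_i\sim P_{y_i}$. Let $\cH_d$ be the class of subsets of $\mathbb N$ with at most $d$ elements, which has VC dimension $d$. For an estimator $\hat P_0$, define
\[
\mathrm{Err}=\sup\big\{|\hat P_0(A)-P_0(A)|:A\in\cH_d,\ P_0(A)\le2\alpha\big\}.
\]

\begin{theorem}\label{thm:minimax}
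Let $\alpha\in(0,1/4]$, $r\in(0,1/2]$ and $d,m,n\ge1$. Consider a procedure that uses at most $m$ annotations and may know $r$ and the mixture law.
\begin{enumerate}[label=(\alph*)]
\item For some $P_0,P_1$, with probability at least $1/7$,
\[
\mathrm{Err}\ge c\min\Big\{\alpha,\ r,\ \sqrt{\alpha rd/m}+d/m\Big\}.
\]
\item If the procedure is non-adaptive, then for some $P_0,P_1$, with probability at least $1/7$,
\[
\mathrm{Err}\ge c\min\Big\{\alpha,\ r,\ \sqrt{\min\{\alpha,r\}\,d/m}\Big\}.
\]
\end{enumerate}
\end{theorem}

Suppose the clean-data error $\sqrt{\alpha d/n}$ is a sufficiently small fraction of $\min\{\alpha,r\}$. By (a), matching it requires $m\gtrsim rn+\sqrt{nd/\alpha}$, so both terms in \eqref{eq:budget} are necessary up to logarithms. By (b), a non-adaptive procedure requires $m\gtrsim n\min\{1,r/\alpha\}$. Part (a) also explains why Theorem~\ref{thm:main} needs a factor that grows with the family: this cost increases with $d$, whereas the worst-case bound on $\Lambda$ in Proposition~\ref{prop:eval} does not.

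\section{Discussion}

We have shown that cleaning a reference set for a family of detectors costs little more than verifying outlier probabilities that are already approximately correct. In the worst case, each annotation is worth $(1-r)/r$ clean observations to leading order. Neither conclusion requires outliers to receive large scores.

These results have limitations. The instance-wise bounds differ by constant factors in accuracy and by a factor $\log(n|\cA|/\delta)$ in cost, which can be of order $d\log n$ for a VC class. Both methods enumerate the detectors, so they are efficient for libraries of scores but not for general high-dimensional classes. The leading term in \eqref{eq:bern} dominates only when $m$ is large relative to $D/(r\nu(f^2))$. We have not run experiments, and our constants are not informative for budgets of a few dozen labels.

Three questions remain open here. Can the same costs be attained using only a training routine for the class? How many batches of annotations are needed, given that one is not enough? Finally, what replaces $\Lambda$ when the annotator makes mistakes at unknown rates?

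\begin{thebibliography}{99}\small
\bibitem{bsr} M. Bashari, M. Sesia and Y. Romano. Robust conformal outlier detection under contaminated reference data. \emph{ICML}, 2025. arXiv:2502.04807.
\bibitem{gespi} M. Bashari, Y. Lee, R. M. Lotan, E. Dobriban and Y. Romano. General synthetic-powered inference. \emph{ICML}, 2026.
\bibitem{bates} S. Bates, E. Cand\`es, L. Lei, Y. Romano and M. Sesia. Testing for outliers with conformal p-values. \emph{Ann. Statist.}, 2023.
\bibitem{by} Y. Benjamini and D. Yekutieli. The control of the false discovery rate in multiple testing under dependency. \emph{Ann. Statist.}, 2001.
\bibitem{bbl} S. Boucheron, O. Bousquet and G. Lugosi. Theory of classification: a survey of some recent advances. \emph{ESAIM Probab. Stat.}, 2005.
\bibitem{cms} N. Cesa-Bianchi, Y. Mansour and G. Stoltz. Improved second-order bounds for prediction with expert advice. \emph{Mach. Learn.}, 2007.
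\bibitem{chen} F. Chen, D. Foster, Y. Han, J. Qian, A. Rakhlin and Y. Xu. Assouad, Fano, and Le Cam with interaction. \emph{NeurIPS}, 2024.
\bibitem{chernoff} H. Chernoff. Sequential design of experiments. \emph{Ann. Math. Statist.}, 1959.
\bibitem{dl} D. Donoho and R. Liu. Geometrizing rates of convergence, II. \emph{Ann. Statist.}, 1991.
\bibitem{fkqr} D. Foster, S. Kakade, J. Qian and A. Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.
\bibitem{frss} D. Foster, A. Rakhlin, A. Sekhari and K. Sridharan. On the complexity of adversarial decision making. \emph{NeurIPS}, 2022.
\bibitem{freedman} D. Freedman. On tail probabilities for martingales. \emph{Ann. Probab.}, 1975.
\bibitem{gk} A. Garivier and E. Kaufmann. Optimal best arm identification with fixed confidence. \emph{COLT}, 2016.
\bibitem{gligic} N. Gligi\'c and A. Farahi. Robust-by-design distributional learning from contaminated samples. arXiv:2610.40884, 2026.
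\bibitem{gupta} V. Gupta, C. Jung, G. Noarov, M. Pai and A. Roth. Online multivalid learning: means, moments, and prediction intervals. \emph{ITCS}, 2022.
\bibitem{hanneke} S. Hanneke. Agnostic active learning is always better than passive learning. \emph{NeurIPS}, 2025.
\bibitem{jain} L. Jain and K. Jamieson. A new perspective on pool-based active classification and false-discovery control. \emph{NeurIPS}, 2019.
\bibitem{jn} A. Juditsky and A. Nemirovski. Nonparametric estimation by convex programming. \emph{Ann. Statist.}, 2009.
\bibitem{ls} T. Lattimore and C. Szepesv\'ari. Exploration by optimisation in partial monitoring. \emph{COLT}, 2020.
\bibitem{li} P. Li, T. Zrnic and E. Cand\`es. Robust sampling for active statistical inference. arXiv:2511.08991, 2025.
\bibitem{price} E. Price and Y. Zhou. A competitive algorithm for agnostic active learning. \emph{NeurIPS}, 2023.
\bibitem{rrz} J. Robins, A. Rotnitzky and L. P. Zhao. Estimation of regression coefficients when some regressors are not always observed. \emph{JASA}, 1994.
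\bibitem{sion} M. Sion. On general minimax theorems. \emph{Pacific J. Math.}, 1958.
\bibitem{vovk} V. Vovk, A. Gammerman and G. Shafer. \emph{Algorithmic Learning in a Random World}. Springer, 2005.
\bibitem{vts} V. Vovk, A. Takemura and G. Shafer. Defensive forecasting. \emph{AISTATS}, 2005.
\bibitem{wang} C. Wang. When does trimming help conformal prediction? A retained-law diagnostic under calibration contamination. arXiv:2605.06204, 2026.
\bibitem{xu} Z. Xu, N. Karampatziakis and P. Mineiro. Active, anytime-valid risk controlling prediction sets. arXiv:2406.10490, 2024.
\bibitem{yu} Z. Yu, Y. Gu, V. Partovi Nia and M. Asgharian. Conformal prediction under partial verification. arXiv:2610.10829, 2026.
\bibitem{zrnic} T. Zrnic and E. Cand\`es. Active statistical inference. \emph{ICML}, 2024.
\end{thebibliography}

\appendix
\section{Mathematical Proofs}\label{app}

\subsection{Auxiliary Technical Results}

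We use three standard results.
\begin{itemize}[itemsep=2pt]
\item \emph{Minimax theorem} \cite{sion}. For a continuous convex--concave function on a product of compact convex sets, the minimum and maximum can be interchanged.
\item \emph{Freedman's inequality} \cite{freedman}. Let $S$ be a sum of martingale differences bounded in absolute value by $B$, and let $Q$ be the sum of their conditional variances. For fixed $v,x>0$, the event $\{|S|>\sqrt{2vx}+2Bx/3,\ Q\le v\}$ has probability at most $2e^{-x}$. The independent case is Bernstein's inequality.
\item \emph{Relative VC inequality} (a consequence of \cite[Theorem 5.1]{bbl}). Let $\hat P$ be the empirical law of $N$ i.i.d.\ draws from $P$, and let $\cH$ have VC dimension $d\ge1$. Put $\gamma=(d\log(eN)+\log(1/\delta))/N$. With probability at least $1-\delta$, we have $|\hat P(A)-P(A)|\lesssim\sqrt{P(A)\gamma}+\gamma$ for all $A\in\cH$.
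\end{itemize}

\begin{lemma}\label{lem:delta}
Let $a,b\in[0,1]$, and let $\E_a$ denote expectation under $\mathrm{Bernoulli}(a)$.
\begin{enumerate}[label=(\roman*),itemsep=2pt]
\item $\Delta(a,b)=\max_{\xi:\{0,1\}\to[-1,1]}\{\E_b[2\xi-\xi^2]-\E_a[2\xi+\xi^2]\}$. The function $\Delta$ is continuous, jointly convex and at most $2$.
\item The Bernoulli Kullback--Leibler divergence satisfies $\mathrm{kl}(a,(a+b)/2)\le\Delta(a,b)/2$.
\item $|a-b|\le\sqrt{2a(1-a)\Delta(a,b)}+\Delta(a,b)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $p_a,p_b$ be the two mass functions, so that $\Delta=\sum(p_b-p_a)^2/(p_a+p_b)\le\sum|p_b-p_a|\le2$. The expression in (i) is $\sum[2(p_b-p_a)\xi-(p_a+p_b)\xi^2]$, which is maximized by $\xi=(p_b-p_a)/(p_a+p_b)$. Convexity and continuity follow from this representation. In (ii), $\Delta/2$ is the corresponding $\chi^2$ divergence, which dominates $\mathrm{kl}$. For (iii), put $x=|a-b|$ and $\theta=(a+b)/2$. Then
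\[
x^2=2\theta(1-\theta)\Delta\le\big(2a(1-a)+x\big)\Delta.
\]
Solving for $x$ gives the claim.
\end{proof}

\begin{lemma}\label{lem:round}
Assume \eqref{eq:tol} with $C_0\ge2000$, and let $\|\eta-y\|\le9$. If $Y_i\sim\mathrm{Bernoulli}(\eta_i)$ independently, then $\|Y-\eta\|\le1/9$ with probability at least $7/8$.
\end{lemma}

\begin{proof}
We have $\mu(\one_A\eta(1-\eta))\le\nu(A)+9t_A$. By Bernstein's inequality, except with probability $2|\cA|e^{-\ell}=1/8$, every $A$ satisfies
\[
|\mu(\one_A(Y-\eta))|\le\sqrt{\frac{2(\nu(A)+9t_A)\ell}n}+\frac\ell n
\le t_A\Big(\frac{\sqrt2+1}{C_0}+\sqrt{\frac{18}{C_0}}\Big)\le\frac{t_A}9.\qedhere
\]
\end{proof}

\subsection{The Cost of Cleaning}

\subsubsection{Proof of Theorem~\ref{thm:lower}}

Fix $\eta$ with $\|\eta-y\|\le8$ and $H=H(\eta,1)<\infty$. We show that $mH\ge1$. We may assume that no point is annotated twice.

Run the procedure on independent labels with probabilities $\eta$. There is a design $g$ such that each point $i$ is annotated with probability at most $mg_i/n$. By the definition of $H$ and compactness, some $\eta'$ satisfies $\|\eta'-\eta\|\ge1$ and $\Delta_g(\eta,\eta')\le H$. By convexity, we may move $\eta'$ towards $\eta$ until $\|\eta'-\eta\|=1$. Let $\eta''=(\eta+\eta')/2$.

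Let $Q$ and $Q''$ be the laws of the transcript, including internal randomness, when labels are drawn from $\eta$ and $\eta''$. The chain rule and Lemma~\ref{lem:delta}(ii) give
\[
\mathrm{KL}(Q\,\|\,Q'')\le m\,\mu\big(g\,\mathrm{kl}(\eta,\eta'')\big)\le mH/2.
\]

By Lemma~\ref{lem:round}, in either experiment the labels are within $1/9$ of their mean with probability at least $7/8$. They are then within $8+1/2+1/9<9$ of $y$, so the procedure's guarantee applies. Thus, with probability at least $3/4$, its estimates have accuracy $1/8+1/9<1/4$ relative to the mean labeling. The two such events are disjoint because $\|\eta-\eta''\|=1/2$. Hence $\mathrm{TV}(Q,Q'')\ge1/2$, and Pinsker's inequality gives $\mathrm{KL}(Q\,\|\,Q'')\ge1/2$. Therefore $m\ge1/H$. Taking the supremum over $\eta$ completes the proof.\qed

\subsubsection{Proof of Proposition~\ref{prop:eval}}

For a positive design $g$, put $v_A=\mu(\one_A\eta(1-\eta)/g)$. Lemma~\ref{lem:delta}(iii) and Cauchy--Schwarz give
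\[
|\mu(\one_A(\eta'-\eta))|\le\sqrt{2v_A\Delta_g(\eta,\eta')}+\frac{\Delta_g(\eta,\eta')}{\min_ig_i}.
\]
If $\|\eta'-\eta\|\ge1$, then for some $A$ one of the two terms is at least $t_A/2$. Consequently,
\begin{equation}\label{eq:Hbound}
\frac1{H(\eta,1)}\le\max_A\Big\{\frac{8v_A}{t_A^2}+\frac2{t_A\min_ig_i}\Big\}.
\end{equation}

Let $\|\eta-y\|\le8$, let $B$ attain $b$, and write $M_A=\max\{\nu(A),\alpha\}$. The constraints for $A$, $B$ and $[n]$ give
\[
\mu(\one_A(1-\eta))\le9M_A,\qquad \mu(\one_B(1-\eta))\le9b+8\varepsilon\alpha,\qquad \mu(\one_{B^c}\eta)\le b+16\varepsilon.
\]
Also $\mu(\one_B)\le r+b\le2r$. Let $g$ be the equal mixture of the designs proportional to $1$, $\one_B$ and $\one_{B^c}\eta$, replacing any undefined component by $1$. Then $g\ge1/3$. Splitting $v_A$ over $B^c$ and $B$ yields
\[
v_A\lesssim(b+\varepsilon)M_A+r\min\{M_A,\ b+\varepsilon\alpha\}.
\]
Substitute this in \eqref{eq:Hbound}, using $t_A\ge\varepsilon M_A/4$ and $M_A\ge\alpha$.\qed

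\subsection{Optimality of the \texttt{Label-Certify} Method}

\subsubsection{One Round}

\begin{lemma}\label{lem:game}
Let $\cC$ be nonempty, compact and convex, and let $\lambda=h/\rho$. If $H(\eta,\rho)>h$ for all $\eta\in\cC$, then the value of \eqref{eq:program} is at most $2h$ for every $W$.
\end{lemma}

\begin{proof}
Fix $\eta\in\cC$. Choose $g$ such that $\Delta_g(\eta,\eta')\ge h$ whenever $\|\eta'-\eta\|\ge\rho$. If $\|\eta'-\eta\|=x\rho$ with $x\ge1$, apply this to $\eta+(\eta'-\eta)/x$. Convexity gives $\Delta_g(\eta,\eta')\ge xh$. If $x<1$, then $\lambda\|\eta'-\eta\|<h$. So, for all $\eta'$,
\begin{equation}\label{eq:off}
\lambda\|\eta'-\eta\|-\Delta_g(\eta,\eta')\le h.
\end{equation}

Consider tuples $\boldsymbol\eta=(\eta,(\eta^{A,\sigma})_{A,\sigma})$ with all entries in $\cC$, and define
\[
F(g,\boldsymbol\eta)=\sum_{A,\sigma}W(A)\Big[\sigma\lambda\mu\big(f_A(\eta^{A,\sigma}-\eta)\big)-\Delta_g(\eta,\eta^{A,\sigma})\Big].
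\]
By \eqref{eq:off}, $\max_{\boldsymbol\eta}\min_gF\le2h$. The function $F$ is continuous, linear in $g$ and concave in $\boldsymbol\eta$. The minimax theorem therefore gives one design $g$ with $F(g,\boldsymbol\eta)\le2h$ for all $\boldsymbol\eta$.

Fix this design. The terms $\sigma\lambda\mu(f_A\eta)$ cancel between the two signs. By Lemma~\ref{lem:delta}(i), $F(g,\boldsymbol\eta)$ is then the minimum over $\xi$ of
\[
\sum_{A,\sigma}W(A)\Big[\sigma\lambda\mu(f_A\eta^{A,\sigma})-\E_{g,\eta^{A,\sigma}}[2\xi_{A,\sigma}-\xi_{A,\sigma}^2]+\E_{g,\eta}[2\xi_{A,\sigma}+\xi_{A,\sigma}^2]\Big].
\]
This expression is convex in $\xi$ and affine in $\boldsymbol\eta$. A second application of the minimax theorem gives one $\xi$ for which it is at most $2h$ for all $\boldsymbol\eta$. Maximizing separately over each $\eta^{A,\sigma}$ gives
\[
\sum_{A,\sigma}W(A)\big(a_{A,\sigma}+\E_{g,\eta}[2\xi_{A,\sigma}+\xi_{A,\sigma}^2]\big)\le2h\qquad\text{for all }\eta\in\cC.
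\]
Dropping the squares proves the claim.
\end{proof}

\subsubsection{One Trial}

\begin{lemma}\label{lem:trial}
Suppose $y\in\cC$ at the start of a trial. With conditional probability at least $1-3|\cA|e^{-D}$, both statements hold:
\begin{enumerate}[label=(\roman*),itemsep=2pt]
\item $\mu(f_Ay)\in J_A$ for every $A$;
\item if $H(\eta,\rho)>h$ for all $\eta\in\cC$, then every $J_A$ has length at most $4\rho$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\E_k$ and $\Var_k$ for moments conditional on the history before draw $k$. Taking $\eta=y$ in \eqref{eq:offset} gives
\begin{equation}\label{eq:bias}
\E_kG_{k,A,\sigma}\ge\sigma\lambda\mu(f_Ay)+\E_k\xi_{A,\sigma}^2.
\end{equation}
We use $e^x\le1+x+x^2$ for $|x|\le1$. It implies $\E e^X\le e^{\Var X}$ for centered $X$ with $|X|\le1$.

\emph{Coverage.} Abbreviate $G=G_{k,A,\sigma}$. We have $|G-\E_kG|\le4$ and $\Var_kG\le4\E_k\xi_{A,\sigma}^2$. By \eqref{eq:bias},
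\[
\E_k\exp\Big(\frac{\sigma\lambda\mu(f_Ay)-G}4\Big)\le\exp\Big(-\frac{\E_k\xi_{A,\sigma}^2}4+\frac{\Var_kG}{16}\Big)\le1.
\]
Iterating and applying Markov's inequality gives $T\sigma\lambda\mu(f_Ay)\le\sum_kG_{k,A,\sigma}+4D$, except with probability $e^{-D}$. A union bound over $(A,\sigma)$ proves (i), with failure probability at most $2|\cA|e^{-D}$.

\emph{Length.} Let $w=w_{k,A}=G_{k,A,+}+G_{k,A,-}$. Summing \eqref{eq:bias} over the two signs shows that
\[
\E_kw\ge\E_k(\xi_{A,+}^2+\xi_{A,-}^2)\ge\Var_k(w)/8.
\]
By \eqref{eq:offset}, $a_{A,+}+a_{A,-}\le\lambda\diam\cC+6\le14$. Hence $0\le\E_kw\le18$ and $|w-\E_kw|\le8$. It follows that
\[
\E_ke^{w/64}\le\exp\Big(\frac9{512}\E_kw\Big)\le1+\frac3{128}\E_kw,
\]
where the last step uses $9\E_kw/512<1/3$.

Under the hypothesis of (ii), Lemma~\ref{lem:game} gives $\sum_AW(A)\E_kw_{k,A}\le2h$. Thus the potential $\Psi_k=\sum_A\exp(\sum_{j\le k}w_{j,A}/64)$ satisfies $\Psi_0=|\cA|$ and
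\[
\E_k\Psi_k\le(1+3h/64)\Psi_{k-1}.
\]
By Markov's inequality, $\Psi_T\le\exp(D+3hT/64)$ except with probability $|\cA|e^{-D}$. On this event, $\sum_kw_{k,A}\le3hT+64D$ for every $A$. The length of $J_A$ is then at most
\[
\frac{3hT+72D}{\lambda T}=\rho\Big(3+\frac{72D}{hT}\Big)\le4\rho.\qedhere
\]
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:main}}

We first show that
\begin{equation}\label{eq:scale}
\Lambda_\rho(y)\le\Lambda(y)/\rho\qquad\text{for }\rho\ge1.
\end{equation}
The map $\pi(\eta)=y+(\eta-y)/\rho$ sends the cube into itself and divides distances by $\rho$. Joint convexity gives $\Delta_g(\pi\eta,\pi\eta')\le\Delta_g(\eta,\eta')/\rho$. Hence $H(\pi\eta,1)\le H(\eta,\rho)/\rho$, which implies \eqref{eq:scale}.

At most $n$ trials are run, and $3|\cA|e^{-D}=\delta/n$. By induction and a union bound, with probability at least $1-\delta$ we always have $y\in\cC$ and every trial satisfies the conclusions of Lemma~\ref{lem:trial}. We work on this event. The output then satisfies $\|\hat y-y\|\le4$.

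Consider a stage with scale $\rho$. Since $\diam\cC>4\rho$, some point of $\cC$ is farther than $2\rho$ from $y$. Thus $H(y,\rho)\le2$ and $\Lambda_\rho(y)\ge1/2$. Since $\diam\cC\le8\rho$, every $\eta\in\cC$ has $H(\eta,\rho)\ge1/\Lambda_\rho(y)$.

By Lemma~\ref{lem:trial}(ii), the stage ends no later than the first trial with $h\le1/(2\Lambda_\rho(y))$. That trial has $h>1/(4\Lambda_\rho(y))$. Each trial takes at most $73D/h$ draws, so the stage takes at most $584D\Lambda_\rho(y)$.

The scales of successive stages are distinct powers of two, all at least $1$. By \eqref{eq:scale}, the total number of draws is at most $1168D\Lambda(y)$. The same bound covers a planned trial that triggers full annotation. In that case $n\le1168D\Lambda(y)$, so the bound on the number of annotated points still holds.\qed

\subsection{Accuracy of the \texttt{Label-Weight} Method}

\subsubsection{Proof of Theorem~\ref{thm:weight}: Upper Bound}

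\emph{Step 1: the pilot.} Put $\gamma=D/m_0$. The multiplicative Chernoff bound and the one-sided Bernstein inequality give
\[
r-\sqrt{2r\gamma}\le\hat r\le r+\sqrt{2r\gamma}+2\gamma/3,
\]
except with probability $2e^{-D}$. These imply $|\sqrt{\hat r}-\sqrt r|\le\sqrt{2\gamma}$, and hence
\begin{equation}\label{eq:pilot}
r\le\bar r,\qquad \sqrt{\bar r}\le\sqrt r+\sqrt{8D/(\tau m)}.
\end{equation}
Condition on a pilot satisfying \eqref{eq:pilot}.

\emph{Step 2: the total weight is a supermartingale.} Since $g_k\ge\kappa$ and $\kappa Z\le1$, both $U_k(f)$ and $V_k(f)$ lie in $[0,1]$. The weights therefore stay positive. As $1\in\cF$, we have $q_k>0$, so $z_k$ exists and $\eta_k>0$. Using $g_k\ge\eta_k/Z$,
\[
\E_k[U_k(f)-V_k(f)]\le\kappa^2Z\,\mu\Big(f^2\,\frac{1-\eta_k}{\eta_k}\big[y(1-\eta_k)-(1-y)\eta_k\big]\Big).
\]
The bracket equals $y-\eta_k$, and $q_k(1-\eta_k)/\eta_k=z_k$. Hence
\[
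\sum_fW_k(f)\,\E_k[U_k(f)-V_k(f)]\le\kappa^2Zz_k(r-\bar r)\le0.
\]
By Markov's inequality, $W_{T+1}(f)\le e^D$ for all $f$, except with probability $|\cF|e^{-D}$.

\emph{Step 3: small weights imply small variances.} Fix $f$ and omit it from $U_k,V_k,W_k$. At most one of $U_k,V_k$ is nonzero, so convexity gives
\[
\frac{W_k}{W_{k+1}}\le1-\frac{\tau U_k}{1+\tau}+\frac{\tau V_k}{1-\tau}.
\]
Therefore
\[
W_{T+1}^{-1}\exp\Big(\sum_k\Big[\frac{\tau\E_kU_k}{1+\tau}-\frac{\tau\E_kV_k}{1-\tau}\Big]\Big)
\]
has expectation at most $1$. It is at most $e^D$ for all $f$, except with probability $|\cF|e^{-D}$. Together with Step 2, this gives
\[
\sum_k\E_kU_k\le\frac{1+\tau}{1-\tau}\sum_k\E_kV_k+\frac{2D}\kappa.
\]

Each summand in $\hat\nu(f)$ has conditional mean $\nu(f)$. Its conditional variance is at most
\[
\mu\Big(\frac{f^2(y-\eta_k)^2}{g_k}\Big)\le\frac{\E_kU_k}{\kappa^2}+Z\mu\big(f^2(1-y)\eta_k\big).
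\]
Since $\E_kV_k/\kappa^2=Z\mu(f^2(1-y)(1-\eta_k))$, the sum of these variances is at most
\[
v_f=\frac{(1+\tau)^2}{1-\tau}\,\bar r\,T\nu(f^2)+\frac{2D}{\kappa^3}.
\]

\emph{Step 4: concentration.} The centered summands are bounded by $2/\kappa$, and $v_f$ is fixed given the pilot. By Freedman's inequality, outside a further event of probability $2|\cF|e^{-D}$, all $f$ satisfy
\[
|\hat\nu(f)-\nu(f)|\le\frac{1+\tau}{\sqrt{1-\tau}}\sqrt{\frac{2\bar r\nu(f^2)D}T}+\frac{2D}{\kappa^{3/2}T}+\frac{4D}{3\kappa T}.
\]
We have $T\ge(1-2\tau)m\ge m/2$ and $(1+\tau)/(1-2\tau)\le1+6\tau$. By \eqref{eq:pilot} and $\nu(f^2)\le1$, the first term exceeds the leading term of \eqref{eq:bern} by at most $2.5D/(\tau^{3/2}m)$. The other two terms are at most $5.6$ and $1.7$ times $D/(\tau^{3/2}m)$. These constants sum to less than $10$. The total failure probability is at most $6|\cF|e^{-D}=\delta$.\qed

\subsubsection{Proof of Theorem~\ref{thm:weight}: Optimality of the Constant}

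Fix $r_0,\nu_0>0$ with $r_0+\nu_0<1$, and let $|A|/n\to r_0+\nu_0$. Set the labels outside $A$ to zero. Inside $A$, draw them independently with one of the probabilities
\[
\theta_\pm=\theta\pm z\sqrt{\theta(1-\theta)/m},\qquad \theta=r_0/(r_0+\nu_0).
\]
As $n\to\infty$, the quantities $r$ and $\nu(A)$ converge in probability to $r_0\pm z\sqrt{r_0\nu_0/m}$ and $\nu_0\mp z\sqrt{r_0\nu_0/m}$.

Here $D=\log(12/\delta)$. Suppose the bound with $c_1,c_2$ holds, and take $z>c_1\sqrt D$. For large $m$, comparing $\hat\nu(A)$ with $\nu_0$ tests $\theta_+$ against $\theta_-$ with both errors at most $\delta+o(1)$ as $n\to\infty$. This test sees at most $m$ Bernoulli observations. By the Neyman--Pearson lemma and the central limit theorem, the smallest sum of errors of such a test tends to $2\Phi(-z)$ as $m\to\infty$, where $\Phi$ is the standard normal distribution function. Hence
\[
\delta\ge\Phi\big(-c_1\sqrt{\log(12/\delta)}\big)=\delta^{c_1^2/2+o(1)}\qquad(\delta\to0).
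\]
This forces $c_1\ge\sqrt2$.\qed

\subsection{Consequences for Conformal Outlier Detection}

\subsubsection{Proof of Corollary~\ref{cor:p}}

Conditionally on the data, apply Theorem~\ref{thm:weight} with $\tau=1/4$ and failure probability $\delta/2$ to the constant $1$ and the traces of $\cH$ on the reference set. Sauer's lemma gives $D\lesssim L$. The good event in that proof includes \eqref{eq:pilot}.

Let $\tilde P(A)=\nu(A)/(1-r)$ be the empirical law of the inliers, and set $\hat P(A)=\hat\nu(A)/\max\{\hat\nu(1),1/2\}$. Since $1-r\ge1/2$,
\[
|\hat P(A)-\tilde P(A)|\le2|\hat\nu(A)-\nu(A)|+2\tilde P(A)|\hat\nu(1)-\nu(1)|\lesssim\sqrt{\frac{r\tilde P(A)L}m}+\frac Lm.
\]
Apply the relative VC inequality to the inliers with failure probability $\delta/2$. It bounds $|\tilde P-P_0|$ and gives $\tilde P(A)\lesssim P_0(A)+L/n$. Using $m\le n$ and $r\le\bar r$, we obtain, for all $A\in\cH$,
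\[
|\hat P(A)-P_0(A)|\le\sqrt{\zeta P_0(A)}+\beta,\qquad \zeta=CL\Big(\frac1n+\frac{\bar r}m\Big),\quad \beta=\frac{CL}m.
\]
Both $\zeta$ and $\beta$ are observable. Writing $\hat P_+=\max\{\hat P,0\}$, this inequality implies
\[
\Big|\sqrt{\hat P_+(A)}-\sqrt{P_0(A)}\Big|\le\sqrt\zeta+\sqrt\beta.
\]
Therefore $\bar P=\hat P+(\zeta\hat P_+)^{1/2}+2(\zeta+\beta)$ satisfies
\[
P_0(A)\le\bar P(A)\le P_0(A)+2\sqrt{\zeta P_0(A)}+4(\zeta+\beta).
\]
Define $\bar p_s(x)=\min\{1,\bar P(\{s\ge s(x)\})\}$. The stated bounds follow because $\bar r\lesssim r+L/m$ and $\zeta\lesssim L/m$.

Given the reference data, annotations and chosen score, the test p-values are independent. On the good event, each null p-value dominates the super-uniform variable $p_s(X)$. This gives validity and, by \cite{by}, false discovery rate control. This last step is the calibration-conditional argument of \cite{bates}.\qed

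\subsubsection{Proof of Theorem~\ref{thm:minimax}}

We use two finite priors. Within each, $r$ and the mixture law are fixed, so unlabeled data reveal nothing about the parameter. We also use the fact that a variable $v\in[0,1]$ with $\E v\ge1/4$ satisfies $v\ge1/8$ with probability at least $1/7$.

\emph{The square-root terms.} Put $a=\alpha(1-r)$ and $S=a+r/2\le1/2$. Take $J=\lfloor1/(2S)\rfloor\ge1/(4S)$ blocks, each consisting of $d$ pairs of atoms. Each atom has mixture mass $S/d$, and any remaining mass goes on one extra atom.

Choose one active block uniformly. All atoms outside it contain only inliers. Within each active pair, assign the outlier probabilities $(r/2+u)/S$ and $(r/2-u)/S$ in independent uniformly random order, where $0<u\le\min\{a,r\}/4$. The contamination rate is $r$.

A set containing one atom from each active pair has $P_0$-mass at most $(a+u)/(1-r)\le2\alpha$. Let $\hat A$ minimize $\hat P_0$ among these sets, and let $v$ be the fraction of its atoms having the smaller outlier probability. Its $P_0$-mass exceeds the minimum by $2uv/(1-r)$, so $\mathrm{Err}\ge uv$.

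Swapping one pair changes the law of a label in that pair by a Kullback--Leibler divergence of at most
\[
\frac{(2u/S)^2}{(r/(4S))\,(3a/(4S))}\le\frac{22u^2}{ra}.
\]
Let $M$ bound the prior expected number of annotations in the active block. Consider the total variation distance between transcripts before and after one swap, averaged over the prior and the $d$ pairs. By the chain rule, Pinsker's inequality and Jensen's inequality, it is at most $\sqrt{11u^2M/(rad)}$. Choose
\[
u=\min\Big\{\frac a4,\ \frac r4,\ \sqrt{\frac{rad}{44M}}\Big\}.
\]
The average distance is then at most $1/2$. A test between two equally likely laws errs with probability at least $(1-\mathrm{TV})/2$, so $\E v\ge1/4$. Thus $\mathrm{Err}\ge u/8$ with probability at least $1/7$ for some parameter.

In general we can take $M=m$, which gives $u\gtrsim\min\{\alpha,r,\sqrt{\alpha rd/m}\}$. For a non-adaptive procedure, the annotated points are independent of the active block. We can then take $M=m/J\le6m\max\{a,r\}$, which proves (b).

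\emph{The linear term.} Put
\[
K=1+\lceil\max\{16,\ 1/\alpha,\ 1/r,\ 8m/d\}\rceil,\qquad u=\frac{1-r}{K-1}.
\]
Then $u\le r$ and $u\gtrsim\min\{\alpha,r,d/m\}$. Take $d$ groups of $K$ atoms, each of mass $u/d$. In each group, one independently and uniformly chosen atom contains only outliers, and the others contain only inliers. Add one outlier atom of mass $r-u$. The total mass is $1$, and the contamination rate is $r$.

Let $\hat A$ minimize $\hat P_0$ among sets containing one atom per group. All such sets have $P_0$-mass at most $1/(K-1)\le\alpha$, and one has mass zero. If $v$ is the fraction of inlier atoms in $\hat A$, then $\mathrm{Err}\ge uv/2$.

Treat the $d$ atoms of $\hat A$ as additional queries, for a total of at most $m+d$. At most $2(m+d)/K$ groups receive $K/2$ or more queries. While a group has received fewer, each query has conditional probability at most $2/K$ of being the first to find its outlier atom. The expected number of groups in which that atom is found is therefore at most $4(m+d)/K\le3d/4$.

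Hence $\E v\ge1/4$, and $\mathrm{Err}\ge u/16$ with probability at least $1/7$ for some parameter. Using whichever of the two priors gives the larger bound proves (a).\qed

\end{document}
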